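# The Price of Linearity in Nonovershooting Cooperative Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest error in the initial state estimates for which linear control laws can achieve nonovershooting cooperative output regulation, and compare it with the largest error that arbitrary control laws can tolerate. The agents are right invertible, with no feedthrough and no imaginary-axis zeros, and the exosystem has imaginary spectrum. The signs of the initial tracking errors are fixed, and controller gain and order are unrestricted. If no agent has more than $k\ge1$ unstable zeros, linearity costs at most a factor $k$. There are single-output agents for which it costs a constant times $k$. If the unstable zeros are real, the worst-case cost with at most $\rho$ outputs per agent has exact order $\min\{k,\sqrt{k\ln 2\rho}\}$.

## I. Introduction

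We study $N$ linear agents driven by a common exosystem,

$$
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_iw, &\qquad \dot w&=Sw,\\
y_i&=C_{y,i}x_i+H_{y,i}w, & e_i&=C_ix_i+H_iw .
\end{aligned}\tag{1}
$$

Here $x_i\in\mathbb R^{n_i}$ is the state, $u_i$ the input, $y_i$ the measurement and $e_i\in\mathbb R^{\rho_i}$ the tracking error. *Informed* agents can observe $w$. The remaining agents have $H_{y,i}=0$ and receive estimates of $w$ over a digraph. The aim is to bring every tracking error to zero without a change of sign in any component.

Schmid and Dehghani Aghbolagh [1] approached this problem by placing the nonovershooting state feedback of [3] inside the distributed controller of Su and Huang [2]. Their guarantee requires the true initial state to lie in a sufficiently small neighbourhood of its estimate. They left the size of this neighbourhood open, and observed that it varies with the tuning. Related work treats monotonic tracking from all initial states [4], the least order and fastest decay of monotonic tracking systems [5], and finite-time nonovershooting consensus [6].

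We ask how far the neighbourhood can be enlarged. Let $R_{\rm lin}$ be the best radius over all linear control laws, of any order, and let $R_*$ be the best radius over all control laws. Under the assumptions of Section III, which include right invertibility, we give exact formulas for both and show that distributed controllers approach them. Our main result is the worst-case order of their ratio.

| At most $k$ unstable zeros and $\rho$ outputs per agent | Worst case of $R_*/R_{\rm lin}$ |
|---|---|
| Arbitrary unstable zeros, for every $\rho\ge1$ | $\Theta(k)$ |
| Real unstable zeros | $\Theta(\min\{k,\sqrt{k\ln2\rho}\})$ |

The implied constants are absolute. The lower bounds apply to every tuning of the controller in [1], and also to time-varying and centralised linear controllers with full measurements.

The integral constraints imposed by unstable zeros are classical [7], and the role of the zero dynamics in determining recoverable initial states is studied in [8]. Our formula for $R_*$ belongs to that tradition. Nonlinear controllers are known to outperform linear ones in some $L_1$ problems [9]. The closest quantitative precedent we know is the square-root gap for affine policies in static two-stage optimization [10]. A related qualitative gap between tensor products of cones is established in [11].

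The upper bound $k$ comes from the usual comparison of trace and operator norms. The difficulty is that our constraint cone is generated by the few output trajectories of one linear flow. We show that a single trajectory already produces a loss of order $k$, and that this requires complex zeros.

Section II collects the tools and Section III states the problem. Section IV proves the main results, and Section V gives an example with both radii in closed form.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $1/0=\infty$. Vector inequalities hold componentwise. Inequalities between signals hold for all $t\ge0$ unless stated otherwise.

## II. Mathematical Preliminaries

### A. Unstable zeros

Consider a stabilizable system $\dot z=Az+Bv$, $e=Cz\in\mathbb R^\rho$. Assume that it is *right invertible*, meaning that

$$
\mathcal P(s)=\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}
$$

has full row normal rank. Assume that no invariant zero is imaginary, and let $k$ count the zeros with positive real part, with multiplicity. The adjoint equations

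$$
\dot\chi=-A^T\chi-C^T\phi,\qquad B^T\chi=0 \tag{2}
$$

can be written $\mathcal P(-d/dt)^T(\chi,\phi)=0$. By the Smith form, every solution, even a distributional one, is a combination of terms $t^he^{-\lambda t}$. Here $\lambda$ is an invariant zero and $h$ is less than its multiplicity. The decaying solutions form a real space of dimension $k$.

Fix $F$ such that $A_F=A+BF$ is Hurwitz. A decaying solution with $\phi=0$ satisfies $\dot\chi=-A_F^T\chi$, and hence is zero. Thus $\phi$ determines $\chi$.

**Definition 2.1.** Let $\mathcal V$ be the $k$-dimensional space of signals $\phi$ arising in decaying solutions of (2), and write $\chi_\phi=\chi(0)$. We say that $\phi$ *dominates* $\psi_1,\dots,\psi_d\in\mathcal V$ if

$$
\Big(\sum_{l=1}^d\psi_{l,j}(t)^2\Big)^{1/2}\le\phi_j(t)\qquad(1\le j\le\rho,\ t\ge0).
$$

Since $\frac{d}{dt}\chi^Tz=-\phi^Te$, every trajectory with polynomially bounded state satisfies

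$$
\int_0^\infty\phi^Te\,dt=\chi_\phi^Tz(0),\qquad\phi\in\mathcal V. \tag{3}
$$

Choose $\epsilon>0$ such that $A_F+\epsilon I$ is Hurwitz and no zero has real part in $[-\epsilon,0]$. Let $\mathcal U$ consist of the inputs that are finite combinations of $e^{-(\epsilon+h)t}$, $h=0,1,\dots$. The following converse to (3) is proved in the Appendix.

**Lemma 2.1.** Let $d\ge0$, and suppose that the vectors $z^0,\dots,z^d$ satisfy

1. $C(z^0+\sum_l\theta_lz^l)>0$ for all $\|\theta\|\le1$;
2. $\chi_\phi^Tz^0+\sum_l\chi_{\psi_l}^Tz^l>0$ whenever $0\ne\phi\in\mathcal V$ dominates $\psi_1,\dots,\psi_d$.

Then there are $c>0$ and $v^0,\dots,v^d\in\mathcal U$ such that, for all $\|\theta\|\le1$, the solution of

$$
\dot z=A_Fz+B\Big(v^0+\sum_l\theta_lv^l\Big),\qquad z(0)=z^0+\sum_l\theta_lz^l
$$

has every component of $Cz(t)$ at least $ce^{-\epsilon t}$.

### B. Curves and subspaces in high dimension

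The next lemma adapts to curves the estimates of Carl and Pajor [12] and Gluskin [13] for finite sets. Its proof is also in the Appendix.

**Lemma 2.2.** Let $\mathcal C$ be a union of at most $\rho$ curves in the unit ball of $\mathbb R^n$, each of length less than $7k$. Suppose that $M\in\mathbb R^{n\times n}$ has rank at most $k$ and that $\|Mg\|\le\sup_{y\in\mathcal C}|g^Ty|$ for all $g$. Then

$$
\operatorname{tr}M\le100\sqrt{k\ln(28\rho)}.
$$

**Lemma 2.3** (Kashin [14]). There is an absolute constant $c_0>0$ such that, for every $m$, some $m$-dimensional subspace of $\mathbb R^{2m}$ consists of vectors satisfying $\|x\|_1\ge2c_0\sqrt m\,\|x\|$.

## III. Problem formulation

Estimates $\hat x_i$ and $\hat w$ of the initial states are given. We make the following assumptions.

- **(A.1)** The eigenvalues of $S$ lie on the imaginary axis.
- **(A.2)** Each $(A_i,B_i,C_i)$ is stabilizable and right invertible, with no invariant zero on the imaginary axis.
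- **(A.3)** There are $\Pi_i,\Gamma_i$ with $\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i$ and $C_i\Pi_i+H_i=0$.
- **(A.4)** For informed agents, $(x_i,w)$ is observable from $y_i$. Each uninformed agent has $(C_{y,i},A_i)$ observable and is reachable in the digraph from an informed agent.
- **(A.5)** At the estimated initial state all $e_i(0)>0$, and some input is successful from that state.

An input is *successful* if all states are polynomially bounded, and every agent has $e_i\ge0$ and $e_i(t)\to0$. Any pattern of nonzero initial signs can be made positive by reversing outputs. A nominal nonovershooting design, as assumed in [1], then supplies (A.5).

Let $\mathcal B_r$ be the set of initial states with

$$
\|(x_i(0)-\hat x_i,\ w(0)-\hat w)\|\le r\qquad\text{for all }i.
$$

A *strategy* assigns locally integrable inputs to each point of $\mathcal B_r$. It *achieves radius $r$* if all these inputs are successful. In particular, no initial error may have the sign opposite to its nominal one. A strategy is *linear* if the inputs at each time are affine functions of the initial state.

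Every well-posed controller defines a strategy. A linear controller defines a linear strategy, however its gains, initial state and feedforward signals are chosen from the estimates.

**Problem 3.1.** Find the supremum $R_*$ of the radii achieved by strategies, and the supremum $R_{\rm lin}$ of those achieved by linear strategies. Determine how large $R_*/R_{\rm lin}$ can be.

Our controllers use the distributed observer of [2]. With edge weights $a_{ij}\ge0$, each uninformed agent runs

$$
\dot\eta_i=S\eta_i+\gamma\sum_ja_{ij}(\eta_j-\eta_i). \tag{4}
$$

When the informed agents have $\eta_j=w$, the remaining estimation errors have transition matrix $e^{-\gamma\mathcal Lt}\otimes e^{St}$, where $\mathcal L$ is the uninformed block of the Laplacian. Its eigenvalues have positive real parts [2]. For large $\gamma$ this transition matrix therefore has norm at most $c_1e^{-c_2\gamma t}$, with $c_1,c_2>0$ independent of $\gamma$.

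## IV. Problem Solution

### A. The two radii

Fix an agent and omit its index. The variables $z=x-\Pi w$ and $v=u-\Gamma w$ obey the system of Section II-A. Put

$$
\hat z=\hat x-\Pi\hat w,\qquad W=(I+\Pi\Pi^T)^{1/2}.
$$

On $\mathcal B_r$, the values of $z(0)$ are exactly $\hat z+W\theta$ with $\|\theta\|\le r$. Each is attained by the perturbation $[I,-\Pi]^TW^{-1}\theta$ of $(\hat x,\hat w)$, which is linear in $\theta$. Define

$$
a(\phi)=\chi_\phi^T\hat z,\qquad b(\phi)=W\chi_\phi,\qquad r^0=\min_j\frac{C^{(j)}\hat z}{\|C^{(j)}W\|},
$$

where $C^{(j)}$ is row $j$ of $C$. With all signals ranging over $\mathcal V$, let

$$
\begin{aligned}
\kappa&=\sup\{\|b(\phi)\|:\ \phi\ge0,\ a(\phi)\le1\},\\
\kappa^{\rm lin}&=\sup\Big\{\sum_{l=1}^nb_l(\psi_l):\ \phi\text{ dominates }\psi_1,\dots,\psi_n,\ a(\phi)\le1\Big\}.
\end{aligned}
$$

By (A.5), (3) and analyticity, $a(\phi)>0$ for every nonzero $\phi\ge0$. Both suprema are consequently over compact sets.

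**Theorem 4.1.** Under (A.1)–(A.5),

$$
R_*=\min_i\min\{r_i^0,1/\kappa_i\},\qquad R_{\rm lin}=\min_i\min\{r_i^0,1/\kappa_i^{\rm lin}\}. \tag{5}
$$

Moreover, the following hold with strictly positive tracking errors.

1. Every $r<R_*$ is achieved by distributed measurement feedback.
2. Every $r<R_{\rm lin}$ is achieved by distributed linear time-varying measurement feedback, with resets at fixed times.
3. If all agents measure their states and the informed agents also measure $w$, every $r<R_{\rm lin}$ is achieved by a distributed, finite-dimensional, linear time-invariant controller with Hurwitz closed loop.

*Proof.* Suppose that radius $r>0$ is achieved. The condition $e(0)\ge0$ gives $r\le r^0$. For $\phi\ge0$, (3) gives $a(\phi)+b(\phi)^T\theta\ge0$ for all $\|\theta\|\le r$, so $r\kappa\le1$.

For a linear strategy, $e=e^0+\sum_l\theta_le^l$. Nonnegativity implies $r\|(e_j^l(t))_l\|\le e_j^0(t)$. If $\phi$ dominates the $\psi_l$, then (3) and the Cauchy–Schwarz inequality give

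$$
r\sum_lb_l(\psi_l)=r\int_0^\infty\sum_l\psi_l^Te^l\,dt\le\int_0^\infty\phi^Te^0\,dt=a(\phi).
$$

Thus $r\kappa^{\rm lin}\le1$. It remains to construct controllers for radii below the right-hand sides of (5).

We use the following robustness property. Since $\|e^{A_Ft}\|=O(e^{-\epsilon t})$, positivity and convergence in Lemma 2.1 survive a small change of $z(0)$. They also survive an added term $\Delta$ in $\dot z$ for which

$$
\|\Delta\|_\epsilon:=\int_0^\infty e^{\epsilon t}\|\Delta(t)\|\,dt
$$

is small.

*Parts 1 and 2.* We first choose a signal $v$ from an accurate estimate $\check z$ of $z(0)$.

For part 1, Lemma 2.1 with $d=0$ applies at every point of the ellipsoid of radius $r$. Each resulting input works robustly on a ball about that point. Finitely many of these balls, shrunk by a factor three, cover the ellipsoid. An accurate enough $\check z$ therefore selects a suitable input from a finite list.

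For part 2, take a slightly larger $r'$ that is still below the bound in (5). Apply Lemma 2.1 to $z^0=\hat z$ and the columns $z^l$ of $r'W$. Its second hypothesis holds because the expression there is at least $a(\phi)(1-r'\kappa^{\rm lin})$. Use the input that the lemma assigns to $\check z$. This input is affine in $\check z$.

Now apply $u=0$ on $[0,\tau]$. At time $\tau/2$, each informed agent recovers $(x,w)$ using the observability Gramian and resets a Luenberger observer to the exact value. The uninformed agents then start (4) from zero. At time $\tau$, each of them recovers its state in the same way, using $e^{-S\tau}\eta(\tau)$ in place of $w(0)$. It then resets the observer

$$
\dot\xi=A\xi+Bu+E\eta+L(C_y\xi-y),
$$

where $A+LC_y+\epsilon I$ is Hurwitz. These linear operations also supply $\check z$. From time $\tau$ onward, every agent applies

$$
u=F\xi+(\Gamma-F\Pi)\eta+v(t),
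$$

where $\xi,\eta$ are its estimates of $x,w$.

The result is $\dot z=A_Fz+Bv+\Delta$. The interval $[0,\tau]$ contributes $O(\tau)$ to $\|\Delta\|_\epsilon$. For fixed $\tau$, the remaining contribution and $\|\check z-z(0)\|$ tend to zero as $\gamma\to\infty$, uniformly on $\mathcal B_r$. Choose $\tau$ small and then $\gamma$ large.

*Part 3.* The affine family of inputs in part 2 can be written

$$
C_ge^{A_gt}\big(g^0+B_g(z(0)-\hat z)\big),
$$

with $A_g$ diagonal and its diagonal entries at most $-\epsilon$. We realize this response by feedback, as in system level synthesis [15]. Informed agents set $\eta=w$, and the others use (4). Let

$$
\begin{aligned}
\tilde z&=x-\Pi\eta,\qquad g=\zeta+B_g\tilde z,\qquad u=\Gamma\eta+F\tilde z+C_gg,\\
\dot\zeta&=A_gg-B_g(A_F\tilde z+BC_gg),\qquad\zeta(0)=g^0-B_g\hat z.
\end{aligned}
$$

With $\bar g=\zeta+B_gz$, the closed loop is

$$
\dot z=A_Fz+BC_g\bar g,\qquad\dot{\bar g}=A_g\bar g,
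$$

plus a fixed linear function of $\eta-w$. The displayed system produces the required response, and its transition matrix is $O(e^{-\epsilon t})$. Since $\|\eta-w\|_\epsilon=O(1/\gamma)$, positivity holds for large $\gamma$. The full error system is block triangular and Hurwitz. ∎

### B. Upper bounds on the price of linearity

**Theorem 4.2.** Assume (A.1)–(A.5), and suppose that each agent has at most $k\ge1$ unstable zeros and at most $\rho$ outputs. Then $R_*\le kR_{\rm lin}$. If all unstable zeros are real, then also

$$
R_*\le100\sqrt{k\ln(28\rho)}\;R_{\rm lin}.
$$

*Proof.* By (5), it suffices to bound $\kappa^{\rm lin}$ by the stated multiples of $\kappa$ for each agent. Let $\phi$ dominate $\psi_1,\dots,\psi_n$, with $a(\phi)\le1$. Write $\psi_g=\sum_lg_l\psi_l$, and define $M$ by $Mg=b(\psi_g)$. Then $\operatorname{tr}M=\sum_lb_l(\psi_l)$. The map $M$ factors through $\mathcal V$, so its rank is at most $k$.

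If $\nu\ge0$ and $\nu\phi\pm\psi_g\ge0$, then

$$
\|Mg\|\le\tfrac12\|b(\nu\phi+\psi_g)\|+\tfrac12\|b(\nu\phi-\psi_g)\|\le\kappa\nu\,a(\phi)\le\kappa\nu. \tag{6}
$$

Taking $\nu=\|g\|$ gives $\|M\|\le\kappa$, and hence $\operatorname{tr}M\le k\kappa$.

Now suppose that the unstable zeros are real. For each $j$ with $\phi_j\not\equiv0$, consider

$$
y_j(t)=(\psi_{1,j}(t),\dots,\psi_{n,j}(t))/\phi_j(t).
$$

This curve lies in the unit ball. Being a bounded quotient of analytic functions, it extends analytically across the zeros of $\phi_j$. In (6) we may take $\nu=\sup_{j,t}|g^Ty_j(t)|$.

Project $(1,y_j)$ radially onto the unit sphere. By the spherical Crofton formula [16], the length of the projected curve is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin. These intersections are zeros of $g_0\phi_j+\psi_{g,j}$, where $(g_0,g)$ is the normal.

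Almost surely this is a nonzero exponential polynomial with real exponents of total multiplicity at most $k$. By Rolle's theorem it has at most $k-1$ real zeros. On the unit ball, the projection shrinks lengths by at most a factor two. Hence $y_j$ has length at most $2\pi(k-1)<7k$.

Lemma 2.2, applied to $M/\kappa$, completes the proof. If $\kappa=0$, then $M=0$ by (6). ∎

### C. Matching lower bounds

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. For all $k,\rho\ge1$ and every digraph as in (A.4), each of the following occurs for some identical square agents and estimates satisfying (A.1)–(A.5), with at most $k$ unstable zeros.

1. The agents have one input and one output, and $R_*\ge ckR_{\rm lin}$.
2. The agents have at most $\rho$ outputs, all their zeros equal $1$, and $R_*\ge c\min\{k,\sqrt{k\ln2\rho}\}R_{\rm lin}$.

We first reduce the construction to a question about functions.

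**Lemma 4.1.** Let $\mathcal V$ be a $k$-dimensional space of decaying $\mathbb R^\rho$-valued exponential polynomials, closed under differentiation. Let $a:\mathcal V\to\mathbb R$ and $b:\mathcal V\to\mathbb R^d$ be linear maps such that

$$
\|b(\phi)\|<a(\phi)\qquad\text{for all nonzero }\phi\ge0. \tag{7}
$$

Suppose that $\phi^*\neq0$ dominates $\psi_1,\dots,\psi_d$. Then there is a square agent with $k+\rho$ states and adjoint space $\mathcal V$, together with estimates, for which (A.1)–(A.5) hold and

$$
R_*/R_{\rm lin}\ge\sum_lb_l(\psi_l)\big/a(\phi^*).
$$

*Proof.* Let the rows of $\Phi(t)\in\mathbb R^{k\times\rho}$ form a basis of $\mathcal V$. Write $\dot\Phi=-Z\Phi$ and $\Xi=\Phi(0)$. With full state measurement, and $w$ measured by the informed agents, take

$$
\dot x'=Zx'-\Xi x'',\qquad\dot x''=u,\qquad e=x''-w,\qquad\dot w=0.
$$

Independence of the rows of $\Phi$ makes $(Z,\Xi)$, and hence the agent, controllable. The agent is invertible, and its zeros are the eigenvalues of $Z$. Also (A.3) holds with $\Pi=\operatorname{col}(Z^{-1}\Xi,I)$ and $\Gamma=0$. Its adjoint signals are $\phi=\Phi^Tq$, with $\chi_\phi=(q,0)$.

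Choose $\hat z=(\hat z',\mathbf1)$ and $Y=\operatorname{col}(Y',0)$ so that $a(\phi)=\chi_\phi^T\hat z$ and $b(\phi)=Y^T\chi_\phi$. By (7), the set $\{\hat z+Y\theta:\|\theta\|\le1\}$ lies in

$$
\{z:\ Cz>0,\ \chi_\phi^Tz>0\text{ for all nonzero }\phi\ge0\}.
$$

This set is open. For small $\delta>0$ it therefore contains the ellipsoid centred at $\hat z$ with shape matrix $Q=YY^T+\delta I$. Lemma 2.1 gives (A.5).

Change coordinates by $x=Tx_{\rm new}$ and $w=\delta'w_{\rm new}$, where $\delta'>0$ is small and $TT^T=Q-\delta'^2\Pi\Pi^T$. Then $\mathcal B_1$ corresponds exactly to this ellipsoid, so $R_*\ge1$.

In the new coordinates $Y=WU$ with $\|U\|\le1$. The signals $\sum_hU_{lh}\psi_h$ are still dominated by $\phi^*$. Using them in the definition of $\kappa^{\rm lin}$ gives $\kappa^{\rm lin}\ge\sum_lb_l(\psi_l)/a(\phi^*)$, and (5) finishes the proof. ∎

*Proof of Theorem 4.3.* Since $R_*\ge R_{\rm lin}$, small values of $k$ are covered by decreasing $c$. Assume $k\ge10$.

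**Part 1.** We use three decay rates. The middle rate carries oscillations whose size is an $\ell_1$ norm. The other two rates confine their coefficients to a Kashin subspace.

*Step 1: frequencies.* Let $m=\lfloor(k-2)/8\rfloor$. Write the subspace of Lemma 2.3 as the kernel of a full-rank $m\times2m$ matrix with entries in $[-1,1]$. Choose $t_1,\dots,t_m$ so that these numbers and $\pi$ are rationally independent.

By Kronecker's theorem, the vectors $(\omega t_1,\dots,\omega t_m)$ are dense modulo $2\pi$ as $\omega$ ranges over the odd integers beyond any bound. We can thus choose positive odd integers $\omega_1,\dots,\omega_{2m}$, with $\omega_{j+1}\ge3\omega_j$, such that $[\cos\omega_jt_l]$ is arbitrarily close to that matrix. For a close enough choice,

$$
\mathcal E=\Big\{x\in\mathbb R^{2m}:\sum_jx_j\cos\omega_jt_l=0\text{ for all }l\Big\}
$$

has dimension $m$, and

$$
\|x\|_1\ge c_0\sqrt m\,\|x\|\qquad(x\in\mathcal E). \tag{8}
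$$

Let $x^1,\dots,x^m$ be an orthonormal basis of $\mathcal E$. Set

$$
f_l(t)=\sum_jx_j^l\cos\omega_jt,\qquad h(t)=\Big(\frac1{2m}\sum_lf_l(t)^2\Big)^{1/2}.
$$

Then $h\le1$, and $h$ vanishes on $\{\pm t_l\}+\pi\mathbb Z$. Let $g_0$ be the positive multiple of $\prod_l(\cos2t-\cos2t_l)^2$ with maximum $g_0(t^*)=1$. It has double zeros at these points and no other real zeros. Since $h$ is Lipschitz and periodic, $h\le\Lambda\sqrt{g_0}$ for some $\Lambda\ge1$.

Choose $0<\sigma<1/2$ such that $\Lambda^{2\sigma}\le2$ and $e^{2\pi\sigma}\le2$. For every real $t$,

$$
h\le(\Lambda\sqrt{g_0})^{2\sigma}\le2g_0^{\sigma/(1+\sigma)}\le2\big(e^{\sigma t}+e^{-t}g_0\big). \tag{9}
$$

The last step holds because $g_0^{\sigma/(1+\sigma)}$ is a weighted geometric mean of the two summands.

*Step 2: the space and the functionals.* Let $\mathcal V$ consist of the functions

$$
\phi=e^{-t}\big(\alpha e^{\sigma t}+f(t)+e^{-t}g(t)\big),\qquad f=\sum_{j=1}^{2m}(x_j\cos\omega_jt+x_j'\sin\omega_jt),
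$$

where $g$ is a trigonometric polynomial of degree at most $2m$ in the variable $2t$. This space is closed under differentiation and translation, and has dimension $8m+2\le k$. For $K>0$, define

$$
a_K(\phi)=\alpha+g(t^*)+K\sum_l\big(g(t_l)+g(-t_l)\big),\qquad b_l(\phi)=\frac{c_0\sqrt m}{5}\,x^Tx^l.
$$

*Step 3: verification of (7).* Suppose first that $\phi\ne0$ is nonnegative on the whole real line. Letting $t\to+\infty$ gives $\alpha\ge0$, and letting $t\to-\infty$ gives $g\ge0$.

Suppose also that all $g(\pm t_l)$ vanish. These are then zeros of order at least two, so counting zeros gives $g=\beta g_0$ with $\beta\ge0$. Let $t\to-\infty$ through the zeros of $g_0$. This shows that $f\ge0$ at each of them. Since $f(t+\pi)=-f(t)$, it follows that $f(\pm t_l)=0$. Hence $x\in\mathcal E$.

On $[0,2\pi]$ we have $f\ge-(2\alpha+\beta)$. The Riesz product $\prod_j(1-\operatorname{sgn}(x_j)\cos\omega_jt)$ is nonnegative. Because $\omega_{j+1}\ge3\omega_j$, it has mean one, and its product with $f$ has mean $-\|x\|_1/2$. Therefore $\|x\|_1\le4(\alpha+\beta)$.

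Moreover $\alpha+\beta>0$, since otherwise $f$ would be nonnegative with zero mean and $\phi$ would vanish. By (8),

$$
\|b(\phi)\|\le\tfrac45(\alpha+\beta)<a_K(\phi).
$$

Now work on the unit sphere of $\mathcal V$. The compact sets

$$
\{\phi:\ \phi\ge0\text{ on }\mathbb R,\ \|b(\phi)\|\ge a_K(\phi)\}
$$

decrease with $K$. A point of their intersection would have all $g(\pm t_l)=0$, which we have just excluded. Fix $K$ for which the set is empty.

Replacing $\mathbb R$ by $[-T,\infty)$ gives compact sets that decrease with $T$ and again have empty intersection. One of them is empty. After moving the time origin to $-T$, we obtain (7).

*Step 4: the obstruction to linear control.* By (9),

$$
\phi^*=2\sqrt{2m}\,e^{-t}(e^{\sigma t}+e^{-t}g_0)
$$

dominates the functions $\psi_l=e^{-t}f_l$ on the whole line. Also

$$
a_K(\phi^*)=4\sqrt{2m},\qquad\sum_lb_l(\psi_l)=c_0m^{3/2}/5.
$$

Lemma 4.1 gives $R_*/R_{\rm lin}\ge c_0m/30$, which proves part 1.

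**Part 2.** Let $m,d\ge1$. The unit sphere of $\mathbb R^d$ has a $1$-net of at most $3^d$ points. Adding their negatives gives a symmetric set $\mathcal N$ of at most $6^d$ unit vectors, with $\max_{y\in\mathcal N}q^Ty\ge\|q\|/2$ for every $q$. We index the outputs by $y\in\mathcal N$.

For large $L$, put $P(t)=\prod_{j=1}^m(t-jL)$ and $s_j(t)=1/(t-jL)$. Let $\mathcal V$ consist of the signals

$$
\phi_y=e^{-t}P^2\Big[\alpha(y)+\sum_{j=1}^m\big(2\beta_j(y)s_j+\gamma_j(y)s_j^2\big)\Big],
$$

where $\alpha,\beta_j,\gamma_j$ are affine functions on $\mathbb R^d$. By partial fractions, $P^2$, $P^2s_j$ and $P^2s_j^2$ form a basis of the polynomials of degree at most $2m$. Thus $\mathcal V$ is closed under differentiation, has dimension $(2m+1)(d+1)$, and corresponds to zeros at $1$ only. Define

$$
a(\phi)=3\Big(\alpha(0)+\sum_j\gamma_j(0)\Big),\qquad b(\phi)=(\nabla\beta_1,\dots,\nabla\beta_m).
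$$

Suppose that (7) fails for arbitrarily large $L$. Normalize the coefficients of the offending signals and pass to a nonzero limit, which satisfies $\|b\|\ge a$. Evaluation at $t=jL+1/s$, for fixed $s\ne0$, shows that the limit satisfies

$$
\alpha(y)+2\beta_j(y)s+\gamma_j(y)s^2\ge0\qquad(s\in\mathbb R,\ y\in\mathcal N).
$$

Hence $\beta_j(y)^2\le\alpha(y)\gamma_j(y)$. Symmetry of $\mathcal N$ gives $0\le\alpha(y)\le2\alpha(0)$ and $0\le\gamma_j(y)\le2\gamma_j(0)$. It follows that $a>0$, and that

$$
\|\nabla\beta_j\|\le2\max_y|\beta_j(y)|\le4\sqrt{\alpha(0)\gamma_j(0)}.
$$

Summing squares yields $\|b\|\le2a/3$, a contradiction. So (7) holds for large $L$.

The signal

$$
\phi_y^*=e^{-t}P^2\Big(\sqrt m+\frac1{\sqrt m}\sum_js_j^2\Big)
$$

dominates the $md$ signals $2e^{-t}P^2s_jy_l$. We have $a(\phi^*)=6\sqrt m$, and each dominated signal contributes $1$ to the sum in Lemma 4.1. Therefore

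$$
R_*/R_{\rm lin}\ge d\sqrt m/6.
$$

If $\rho\ge6$, take $d=\min\{\lfloor\log_6\rho\rfloor,\lfloor k/6\rfloor\}$, and let $m$ be the largest integer with $(2m+1)(d+1)\le k$. Then $m\ge1$ and $m\ge k/(10d)$, so the ratio is at least $\sqrt{kd/10}/6$. This has the required order.

If $\rho<6$, use one output, constant coefficients $\alpha,\beta_j,\gamma_j$, and $b=(\beta_j)_j$. The same limit argument applies, since $\beta_j^2\le\alpha\gamma_j$ gives $\|b\|\le a/6$. The $m$ signals $2e^{-t}P^2s_j$ give a ratio of at least $\sqrt m/6$ with $2m+1$ zeros. Take $m=\lfloor(k-1)/2\rfloor$. ∎

## V. Example

The constructions above may be badly conditioned. The following agent shows a growing gap in simple coordinates. For distinct positive $\omega_1,\dots,\omega_m$, let

$$
\dot x_0=x_0-e,\qquad\dot x_j=x_j+\omega_jx_j'-e,\qquad\dot x_j'=-\omega_jx_j+x_j',\qquad\dot e=u+w,
$$

where $w$ is a constant disturbance. Its zeros are $1$ and $1\pm\mathrm i\omega_j$. Connect copies of it as in (A.4), with estimates $\hat x_0=\hat e=1$ and all other estimates zero. Then $\Pi=0$, $W=I$ and $r^0=1$.

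The adjoint signals are

$$
\phi=e^{-t}\Big(q_0+\sum_j(q_j\cos\omega_jt+q_j'\sin\omega_jt)\Big),
$$

with $a(\phi)=q_0$ and $b(\phi)=(q_0,q_1,q_1',\dots,q_m,q_m',0)$. Since $q_0>0$ for nonzero $\phi\ge0$, Lemma 2.1 gives (A.5).

Put

$$
h(t)=(1,2\cos\omega_1t,2\sin\omega_1t,\dots,2\cos\omega_mt,2\sin\omega_mt,0).
$$

Then $\|h(t)\|=\sqrt{4m+1}$, and $b(\phi)$ is the time average of $e^t\phi h$. The Cauchy–Schwarz inequality gives $\kappa^{\rm lin}\le\sqrt{4m+1}$. Equality holds for $\phi=e^{-t}$ and $\psi_l=e^{-t}h_l/\|h\|$.

If the frequencies are rationally independent, Kronecker's theorem shows that $\phi\ge0$ exactly when $\sum_j\|(q_j,q_j')\|\le q_0$. Hence $\kappa=\sqrt2$, and

$$
R_*=\frac1{\sqrt2},\qquad R_{\rm lin}=\frac1{\sqrt{4m+1}}.
$$

For $m=12$, no linear controller achieves a radius greater than $1/7$, while a distributed nonlinear controller achieves radius $0.7$.

The linear radius does not depend on the frequencies, but $R_*$ does. If $\omega_j=j$, the Fejér kernel has $q_0=1$ and $q_j=2(1-j/(m+1))$. It gives $\kappa^2\ge(4m+1)/3$, so the loss is then at most $\sqrt3$.

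## VI. Conclusion

Under (A.1)–(A.5), formula (5) gives the limit on enlarging the fixed-sign neighbourhood of [1] by any linear redesign. Going beyond it requires a nonlinear controller. The further gain is at most a factor $k$, and this order occurs with a single output. For real unstable zeros, the worst-case order is $\min\{k,\sqrt{k\ln2\rho}\}$.

The controllers approaching these radii may need high order and a large, network-dependent coupling gain. We have not determined the best radius within the fixed-order architecture of [1], or for time-invariant controllers with partial measurements. In both cases $R_{\rm lin}$ is an upper bound.

## Appendix

*Proof of Lemma 2.1.* For $v^l\in\mathcal U$, let $z^l(t)$ solve $\dot z=A_Fz+Bv^l$ from $z^l$. Each $e^{\epsilon t}Cz^l(t)$ has a limit at infinity. The tuples of these functions therefore form an affine subset $\mathcal A$ of $C([0,\infty];\mathbb R^{\rho(d+1)})$. We must show that $\mathcal A$ meets the open convex cone

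$$
\mathcal K=\{(f^l):\ f_j^0>\|(f_j^l)_{l\ge1}\|\text{ on }[0,\infty]\text{ for all }j\}.
$$

If it does not, the separation and Riesz representation theorems give finite vector measures $\mu^0,\dots,\mu^d$, not all zero, whose functional is nonnegative on $\mathcal K$ and nonpositive on $\mathcal A$. In particular, each $\mu=\mu^l$ annihilates the weighted zero-state responses to $\mathcal U$. By the Weierstrass theorem and stability of $A_F+\epsilon I$, the same holds for every input with $e^{\epsilon t}v\in C[0,\infty]$.

Define

$$
\chi(s)=\int_{(s,\infty)}e^{A_F^T(t-s)}C^Te^{\epsilon t}\,d\mu(t).
$$

Then $e^{-\epsilon s}\chi(s)$ is integrable. Writing $v_\infty=\lim e^{\epsilon t}v(t)$, Fubini's theorem gives

$$
0=\int_0^\infty\chi^TBv\,ds+\mu(\{\infty\})^TC(-\epsilon I-A_F)^{-1}Bv_\infty .
$$

Compactly supported inputs show that $B^T\chi=0$ almost everywhere. Since $-\epsilon$ is not a zero, $C(-\epsilon I-A_F)^{-1}B$ has full row rank. Thus $\mu(\{\infty\})=0$.

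The pair $(\chi,e^{\epsilon t}\mu)$ solves (2) in distributions on $(0,\infty)$, so it is an exponential polynomial there. It is integrable after multiplication by $e^{-\epsilon t}$, so only zeros with real part greater than $-\epsilon$ can occur. These are the unstable zeros. Hence $e^{\epsilon t}d\mu^l=\phi_l\,dt$ on $(0,\infty)$, with $\phi_l\in\mathcal V$.

For continuous $f\ge0$ and $\|\theta\|\le1$, the tuple $(f,\theta_1f,\dots,\theta_df)$ lies in the closure of $\mathcal K$. Therefore $\mu^0+\sum_l\theta_l\mu^l\ge0$. It follows that $\phi_0$ dominates $\phi_1,\dots,\phi_d$, and that the atoms at zero satisfy the same domination.

By (3), the value of the functional on $\mathcal A$ is

$$
\sum_{l=0}^d\mu^l(\{0\})^TCz^l+\sum_{l=0}^d\chi_{\phi_l}^Tz^l.
$$

By hypothesis 1, the first sum is positive unless all the atoms vanish. By hypothesis 2, the second is positive unless all the densities vanish. The measures are not all zero, so the total is positive, a contradiction. ∎

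*Proof of Lemma 2.2.* Parametrize the closure of each curve by a $1$-Lipschitz map $y$ on $[0,7k)$. With $s_h=2^{-h}\lfloor2^hs\rfloor$,

$$
y(s)=y(s_0)+\sum_{h\ge1}\big(y(s_h)-y(s_{h-1})\big).
$$

Over all curves, level $h\ge0$ of this expansion contains at most $7k\rho\,2^h$ nonzero vectors. Each has norm at most $2^{-h}$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, and fix $j\le\operatorname{rank}M$. Let $g$ be standard Gaussian on the span of the first $j$ right singular vectors. Set $K=28k\rho/j$ and $\lambda=\sqrt{2\ln K}$. Consider the event that

$$
|g^Tq|\le\lambda(h+1)2^{-h}
$$

for every vector $q$ at every level $h$. Each inequality fails with probability at most $K^{-(h+1)}$.

Šidák's inequality [17] states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, our event has probability at least

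$$
\exp\Big(-14k\rho\sum_{h\ge0}2^hK^{-(h+1)}\Big)\ge e^{-28k\rho/K}=e^{-j}.
$$

On the other hand, the Chernoff bound gives

$$
\Pr(\|g\|\le\sqrt j/5)\le(\sqrt e/5)^j<e^{-j}.
$$

Some $g$ in the event therefore has $\|g\|>\sqrt j/5$. For this $g$,

$$
\sigma_j\|g\|\le\|Mg\|\le\lambda\sum_{h\ge0}(h+1)2^{-h}=4\lambda.
$$

Thus $\sigma_j\le20\sqrt{2\ln(28k\rho/j)/j}$. Since $\int_0^k\sqrt{\ln(k/x)/x}\,dx=\sqrt{2\pi k}$, summation gives

$$
\operatorname{tr}M\le\sum_j\sigma_j\le20\sqrt2\Big(2\sqrt{k\ln(28\rho)}+\sqrt{2\pi k}\Big)\le100\sqrt{k\ln(28\rho)}.\qquad∎
$$
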